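\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,bm,fullpage}

\newtheorem{theorem}{Theorem}
\def\qed{\hfill \vrule height 5pt width 5pt depth 0pt \medskip}

\newcommand{\bx}{\bm{x}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bp}{\bm{p}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bl}{\bm{\ell}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE \bf A Power Method Proof of Token Alignment\\ in Shared Weight Transformers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Li and Altafini proved that, in a multihead transformer with shared weights and no feedforward block, consensus at the principal eigenvector of a symmetric output-value matrix is locally asymptotically stable. Their proof computes the Jacobian of the dynamics and its eigenvectors. We give a short self-contained proof of the same theorem in which nothing is differentiated. Before normalization, a layer multiplies the stacked tokens by a matrix which depends on the tokens, but which always has the consensus point as an eigenvector, with the same eigenvalue. The textbook estimate for the power method therefore applies directly. The same observation gives a necessary and sufficient stability condition which also covers causal attention and asymmetric weights.
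\end{abstract}

\section{Introduction}

The convergence of the power method for a symmetric matrix $M$ rests on one decomposition \cite{GVL}. If $M\bv=\mu\bv$ and we write $\bx=a\bv+\bw$ with $\bw\perp\bv$, then $M\bx=a\mu\bv+M\bw$. When $\mu$ exceeds all other eigenvalues in modulus, the first term is stretched more than the second, so normalizing brings the vector closer to the direction of $\bv$.

Li and Altafini \cite{LA} observed that a transformer layer resembles a step of this algorithm. Their main theorem \cite[Theorem~1]{LA} concerns identical layers with full attention and a symmetric output-value matrix $F$. It says that tokens which start near the principal eigenvector of $F$ converge to it. Related results are known in continuous time, for a single head with full attention \cite{Alt25,KY} and for causal attention \cite{AST}.

The proof in \cite{LA} is by linearization. It computes the Jacobian of an auxiliary multiagent Oja system through a series expansion of the norm, and examines three families of eigenvectors (Lemmas~2--4 there). It then differentiates the softmax to treat a single head (Lemmas~8--11), and finally passes to several heads. The later paper \cite{Alt26} follows the same route, which is also the one reported in the overview \cite{Over}. We know of no other proof.

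In this paper we show that the decomposition $\bx=a\bv+\bw$ proves the theorem, once it is applied to the vector of all tokens rather than to each token. Any number of heads is treated at once. Beyond continuity, the only tools are the spectral theorem for symmetric matrices and the law of cosines.

\section{Model formulation}
\label{sec:model}

We use the model of \cite{LA}. The tokens are unit vectors $\bx_1,\ldots,\bx_n\in\mathbb{R}^d$, stacked into $\bx\in\mathbb{R}^{nd}$. A layer maps $\bx=\bx(t)$ to $\bx^+=\bx(t+1)$ according to
\begin{equation}
\label{eq:model}
\tilde{\bx}_i=\bx_i+\eta\sum_{h=1}^H F^{(h)}\sum_{j=1}^n A^{(h)}_{ij}(\bx)\,\bx_j,
\qquad
\bx_i^+=\frac{\tilde{\bx}_i}{\|\tilde{\bx}_i\|}.
\end{equation}
Here $\eta>0$ is the step size, and $F^{(h)}=F_O\bar F_V^{(h)}$ is the product of the output matrix and the zero-padded value matrix of head $h$. For us the $F^{(h)}$ can be any real $d\times d$ matrices. Their sum $F=\sum_h F^{(h)}$ is the \emph{layer matrix}. \emph{Full} attention is given by
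\[
A^{(h)}_{ij}(\bx)=\frac{\exp\langle F_Q^{(h)}\bx_i,F_K^{(h)}\bx_j\rangle}{\sum_{l=1}^n\exp\langle F_Q^{(h)}\bx_i,F_K^{(h)}\bx_l\rangle},
\]
with arbitrary query and key matrices, which absorb the usual scale factor. In \emph{causal} attention the sum runs over $l\le i$ only, and $A^{(h)}_{ij}=0$ for $j>i$. In both cases $A^{(h)}(\bx)$ is continuous in $\bx$ and its rows sum to $1$.

We write $\one\in\mathbb{R}^n$ for the vector of ones, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the Euclidean norm and the induced matrix norm. The first equation of \eqref{eq:model} then reads
\begin{equation}
\label{eq:M}
\tilde{\bx}=M(\bx)\,\bx,
\qquad
M(\bx)=I+\eta\sum_{h=1}^H A^{(h)}(\bx)\otimes F^{(h)}.
\end{equation}

Let $\lambda_1,\ldots,\lambda_d$ be the eigenvalues of $F$, listed with multiplicity by decreasing real part. Throughout, $\lambda_1$ is real and $\bv_1$ is a real unit eigenvector for it. Put
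\[
\bx^*=\one\otimes\bv_1,
\qquad
\mu=1+\eta\lambda_1,
\qquad
\kappa=\max\{1,\,|1+\eta\lambda_2|,\ldots,|1+\eta\lambda_d|\}.
\]
Thus $\bx^*$ is the consensus point at which every token equals $\bv_1$.

\subsection{Symmetric layer matrix: Alignment with the principal eigenvector}

The following is \cite[Theorem~1]{LA}, with the rate of convergence made explicit.

\begin{theorem}
\label{thm:main}
Let the attention be full, and let $F$ be symmetric with $\lambda_1>0$ and $\lambda_1>\lambda_k$ for $k\ge2$. If $\lambda_1+\lambda_d<0$, suppose also that $\eta<2/|\lambda_1+\lambda_d|$. Then $\bx^*$ and $-\bx^*$ are locally asymptotically stable equilibria of \eqref{eq:model}.

More precisely, $\kappa<\mu$, and for every $\theta\in(\kappa/\mu,1)$ all trajectories starting close enough to $\bx^*$ satisfy $\|\bx(t)-\bx^*\|\le\theta^t\|\bx(0)-\bx^*\|$ for all $t\ge0$. The same holds at $-\bx^*$.
\end{theorem}

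The whole proof is Section~\ref{sec:proof} of the Supplementary Materials.

The mechanism is as follows. An average of $n$ copies of $\bv_1$ equals $\bv_1$, whatever the weights. Hence $M(\bx)\bx^*=\mu\bx^*$ for \emph{every} state $\bx$, and a change in the attention affects only the component of $\bx$ orthogonal to $\bx^*$. Near consensus, that component is stretched by at most about $\kappa$, and the normalization then divides by about $\mu$. The hypotheses on the eigenvalues and on $\eta$ say exactly that $\kappa<\mu$.

\subsection{General layer matrix: The exact stability condition}

It is suggested in \cite{LA}, on numerical grounds, that alignment persists for causal attention, for asymmetric $F$, and for all step sizes. The next result decides the local version of this question for a positive, strictly dominant eigenvalue.

\begin{theorem}
\label{thm:general}
Let the attention be full in all heads or causal in all heads. Let $F$ be a real matrix with $\lambda_1>0$ and $\lambda_1>{\rm Re}(\lambda_k)$ for $k\ge2$. Then $\bx^*$ is a locally asymptotically stable equilibrium of \eqref{eq:model} if and only if
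\begin{equation}
\label{eq:gap}
|1+\eta\lambda_k|<1+\eta\lambda_1,\qquad k=2,\ldots,d.
\end{equation}
\end{theorem}

This is proved in Section~\ref{sec:ext} of the Supplementary Materials, and is not needed for Theorem~\ref{thm:main}. After squaring, \eqref{eq:gap} becomes $\eta(|\lambda_k|^2-\lambda_1^2)<2(\lambda_1-{\rm Re}(\lambda_k))$. It therefore holds for all small $\eta$. It holds for every $\eta$ when $\lambda_1>|\lambda_k|$ for all $k\ge2$, which is the situation reported in \cite{LA} for ALBERT-base. For symmetric $F$ it is the step size condition of Theorem~\ref{thm:main}, which consequently cannot be weakened.

\section{Discussion}

Theorem~\ref{thm:main}, the analogy with the power method, and the use of uniform attention at consensus are due to \cite{LA}. The ratios $1/\mu$ and $(1+\eta\lambda_k)/\mu$ appear there as eigenvalues of the Jacobian. The Kronecker form of the update was used by Dovonon, Bronstein and Kusner \cite{DBK} to study oversmoothing when the attention matrix is held fixed. The identity with which we handle the normalization is the one behind the Dunkl--Williams inequality \cite{DW}.

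Our contribution is to let the attention vary in the Kronecker form, and to use the eigenvector which all the matrices $M(\bx)$ have in common. This removes the auxiliary Oja system, the derivatives of the softmax and of the norm, the distinction between radial and tangential eigenvectors, the passage from one head to many, and the appeal to Lyapunov's indirect method. The proof of Theorem~\ref{thm:main} applies unchanged to any continuous attention rule whose rows sum to $1$ and which is uniform at consensus. It does not need $F$ to be nonsingular, which is a standing assumption in the single-head analysis of \cite{LA}.

For Theorem~\ref{thm:general}, the closest work is that of Yi \cite[Lemmas~2.2 and~2.3]{Yi}. It computes the diagonal blocks of the Jacobian for one causal head, and sufficiency in that case can be read off from them. Our proof of necessity restricts the dynamics to the consensus states, as Kuehn and Yoon \cite{KY} do in continuous time.

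\section{Limitations}

As in \cite{LA}, the model omits the feedforward block and uses $L_2$ normalization, and the conclusions are local. Under the hypotheses of Theorem~\ref{thm:general} they cannot be made almost global, since causal attention can have attractors in which a token stays away from $\pm\bv_1$ \cite{Yi}. The Jacobian calculations of \cite{LA,Alt26} also serve to study bipartite and polygonal equilibria of the single-head model. These play no part in Theorem~\ref{thm:main} and are not treated here.

\clearpage
\appendix

\begin{center}
{\bf \LARGE Supplementary Materials}
\end{center}

\section{A direct analysis of the multihead self-attention dynamics}
\label{sec:proof}

\noindent{\bf Proof of Theorem~\ref{thm:main}.}
The sign of $\bv_1$ is arbitrary, so it suffices to treat $\bx^*$. The hypotheses give $\mu>1$ and $2+\eta(\lambda_1+\lambda_d)>0$, and hence $-\mu<1+\eta\lambda_k<\mu$ for $k\ge2$. Thus $\kappa<\mu$.

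\medskip
\noindent\emph{Multiplication.}
Since $A^{(h)}(\bx)\one=\one$ and $\sum_hF^{(h)}\bv_1=\lambda_1\bv_1$, the definition \eqref{eq:M} gives
\begin{equation}
\label{eq:eig}
M(\bx)\,\bx^*=\mu\,\bx^*\qquad\text{for every }\bx.
\end{equation}
In particular, $\bx^*$ is an equilibrium. At $\bx^*$ all attention weights equal $1/n$, so $M(\bx^*)=I+\frac{\eta}{n}\one\one^T\otimes F$. This matrix is symmetric, and its eigenvalues are $\mu,1+\eta\lambda_2,\ldots,1+\eta\lambda_d$, together with $1$ repeated $(n-1)d$ times. Hence $\|M(\bx^*)\bw\|\le\kappa\|\bw\|$ whenever $\bw\perp\bx^*$.

Write $\bx=a\bx^*+\bw$ with $\bw\perp\bx^*$, so that $\|\bw\|\le\|\bx-\bx^*\|$. By \eqref{eq:eig},
\begin{equation}
\label{eq:power}
\|\tilde{\bx}-a\mu\bx^*\|=\|M(\bx)\bw\|\le\bigl(\kappa+\|M(\bx)-M(\bx^*)\|\bigr)\,\|\bx-\bx^*\|.
\end{equation}

\noindent\emph{Normalization.}
Let $m(\bx)=\min\{a\mu,\|\tilde{\bx}_1\|,\ldots,\|\tilde{\bx}_n\|\}$. This function is continuous and $m(\bx^*)=\mu$. For $\bx$ near $\bx^*$ it is therefore positive, and $\bx^+$ is defined. For unit vectors $\bp,\bq$ and real numbers $r,s$, expanding the squares gives
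\[
\|r\bp-s\bq\|^2=(r-s)^2+rs\,\|\bp-\bq\|^2.
\]
With $\bp=\bx_i^+$, $\bq=\bv_1$, $r=\|\tilde{\bx}_i\|$ and $s=a\mu$, this yields $\|\tilde{\bx}_i-a\mu\bv_1\|^2\ge m(\bx)^2\|\bx_i^+-\bv_1\|^2$. Summing over $i$ and using \eqref{eq:power}, we obtain
\[
\|\bx^+-\bx^*\|\le\frac{\kappa+\|M(\bx)-M(\bx^*)\|}{m(\bx)}\;\|\bx-\bx^*\|.
\]
As $\bx\to\bx^*$, the fraction tends to $\kappa/\mu<\theta$. It is thus at most $\theta$ for all states in some ball around $\bx^*$. Since $\theta<1$, a trajectory starting in that ball stays in it and satisfies $\|\bx(t)-\bx^*\|\le\theta^t\|\bx(0)-\bx^*\|$. This gives both stability and convergence.
\qed

\section{Extensions}
\label{sec:ext}

\subsection{Causal attention and asymmetric layer matrix}

For asymmetric matrices the eigenvalues no longer control the Euclidean norm. Here we use Lyapunov's indirect method: a fixed point of a $C^1$ map on an open subset of $\mathbb{R}^N$ is locally asymptotically stable if the Jacobian there has spectral radius less than $1$ \cite[Chapter~4]{El}. The identity \eqref{eq:eig} still spares us the derivatives of the attention.

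\medskip
\noindent{\bf Proof of Theorem~\ref{thm:general} (sufficiency).}
Assume \eqref{eq:gap}, so that $\kappa<\mu$. The identity \eqref{eq:eig} used only the row sums and remains valid. Hence \eqref{eq:model} defines a smooth map on a neighborhood of $\bx^*$ in $\mathbb{R}^{nd}$, and this map fixes $\bx^*$.

At $\bx^*$ all heads have the same attention matrix $S$. In the full case $S=\frac1n\one\one^T$. In the causal case $S$ is lower triangular with diagonal $1,\frac12,\ldots,\frac1n$. Either way, its eigenvalues lie in $[0,1]$.

By \eqref{eq:eig}, $\tilde{\bx}-\mu\bx^*=M(\bx)(\bx-\bx^*)$. As $M$ is continuous, the derivative of $\bx\mapsto\tilde{\bx}$ at $\bx^*$ is $M(\bx^*)=I+\eta S\otimes F$. The derivative of $\bz\mapsto\bz/\|\bz\|$ at $\mu\bv_1$ is $\Pi/\mu$, where $\Pi=I-\bv_1\bv_1^T$. The Jacobian of \eqref{eq:model} at $\bx^*$ is therefore
\[
J=\mu^{-1}(I\otimes\Pi)(I+\eta S\otimes F).
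\]
Put $S$ and $F$ in upper triangular Schur form, taking $\bv_1$ as the first basis vector for $F$. Then $\Pi$ becomes ${\rm diag}(0,1,\ldots,1)$ and $J$ becomes upper triangular. Its diagonal entries are $0$ and $(1+\eta\sigma\lambda_k)/\mu$, where $k\ge2$ and $\sigma$ is an eigenvalue of $S$. Since $\sigma\in[0,1]$,
\[
|1+\eta\sigma\lambda_k|\le(1-\sigma)+\sigma|1+\eta\lambda_k|\le\kappa<\mu.
\]
So $\bx^*$ is locally asymptotically stable in $\mathbb{R}^{nd}$, and hence on the product of unit spheres.
\qed

\subsection{Longer step size}

\noindent{\bf Proof of Theorem~\ref{thm:general} (necessity).}
If all tokens equal $\bz$, then $\tilde{\bx}_i=(I+\eta F)\bz$ for all $i$. On consensus states, \eqref{eq:model} is thus exactly the power method for $I+\eta F$.

Suppose that $|1+\eta\lambda_k|\ge\mu$ for some $k\ge2$. Choose nonzero, possibly complex, vectors $\bl_1,\bl_k$ with $\bl_j^TF=\lambda_j\bl_j^T$. Then $\bl_1^T\bv_1\ne0$ because $\lambda_1$ is simple, and $\bl_k^T\bv_1=0$ because $\lambda_k\ne\lambda_1$. The ratio
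\[
R(\bz)=\frac{|\bl_k^T\bz|}{|\bl_1^T\bz|}
\]
is therefore continuous near $\bv_1$ and vanishes at $\bv_1$. If $\bl_1^T\bz\neq0$, the next iterate is defined, has the same property, and satisfies $R(\bz^+)=R(\bz)\,|1+\eta\lambda_k|/\mu\ge R(\bz)$.

Take a real vector $\bu$ with $\bl_k^T\bu\ne0$, and start all tokens at the normalization of $\bv_1+\varepsilon\bu$. For every small $\varepsilon>0$ we have $R(\bz(t))\ge R(\bz(0))>0$ for all $t$. These trajectories start arbitrarily close to $\bx^*$ and do not converge to it.
\qed

\subsection{A small-scale example}

Let $F={\rm diag}(1,-3)$, for which Theorem~\ref{thm:main} requires $\eta<1$. At $\eta=1$ we have $I+\eta F={\rm diag}(2,-2)$. Tokens which all start at $(\cos\varphi,\sin\varphi)^T$ then alternate forever between this point and $(\cos\varphi,-\sin\varphi)^T$, however small $\varphi>0$ is, and whatever the query and key matrices are.

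\end{document}
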